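\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\epsilon}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vc}{\boldsymbol{c}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{qu}[thm]{Question}

\title{Asymptotically optimal optical orthogonal codes of every length, for fixed correlation and weights up to a power of the length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(n,w,\lambda)$ optical orthogonal code (OOC) is a set of binary words of length $n$ and weight $w$ whose nontrivial cyclic correlations are all at most $\lambda$. Its size is limited by the Johnson bound. This bound is known to be asymptotically tight when the weight is fixed, and for algebraic families in which the weight grows but the length has a special form.

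We prove that for every fixed $\lambda$ the Johnson bound is asymptotically tight as $n$ tends to infinity through all integers, uniformly for all weights $\lambda<w\le n^{c}$, where $c=c(\lambda)>0$. In this range OOCs exceed the Gilbert-Varshamov bound by a factor asymptotic to $\binom{w}{\lambda+1}$, and no larger factor is possible. The range of weights is best possible apart from the value of $c$. The proof transfers algebraic codes of special lengths to an arbitrary length. It uses Dirichlet's approximation theorem, a partition of the three-dimensional cube, McDiarmid's inequality, and matchings in hypergraphs whose uniformity does not depend on $w$.
\end{abstract}

\section{Introduction}

Finding the largest size of an optical orthogonal code with given length, weight and correlation has been the central problem about these codes since Chung, Salehi, and Wei \cite{CSW} introduced them in 1989. In this paper we solve the problem asymptotically, for all lengths, when the correlation is fixed and the weight is at most a small power of the length.

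We start with the definitions. Write $[k]=\{0,1,\ldots,k-1\}$, and identify a binary word of length $n$ with its support in $\Z_n$. For $1\le\lambda<w\le n$, an {\it $(n,w,\lambda)$ optical orthogonal code} (OOC for short) is a family $\mathcal B$ of $w$-subsets of $\Z_n$ such that
$$|(B+\tau)\cap B'|\le\lambda\qquad\text{for all } B,B'\in\mathcal B \text{ and } \tau\in\Z_n,\text{ unless } B=B' \text{ and } \tau=0.$$
Let $\Phi(n,w,\lambda)$ be the largest size of such a family. The $n|\mathcal B|$ translates of the members of $\mathcal B$ form a (non-linear) cyclic code of constant weight $w$ and minimum distance at least $d=2(w-\lambda)$.

\subsection{Known bounds}

\paragraph{The Johnson bound.} A set of $\lambda+1$ points lies in at most one of the $n|\mathcal B|$ translates. This gives the Johnson bound \cite{Johnson,CSW}
\begin{align}\label{eq:J}
\Phi(n,w,\lambda)\le J(n,w,\lambda):=\frac{\binom{n}{\lambda+1}}{n\binom{w}{\lambda+1}}=\frac{(n-1)(n-2)\cdots(n-\lambda)}{w(w-1)\cdots(w-\lambda)}.
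\end{align}
A sequence of OOCs is called {\it asymptotically optimal} if their sizes are $(1-o(1))J(n,w,\lambda)$.

\paragraph{Gilbert-Varshamov type bounds.} Put $Vol(n,d-1;w)=\sum_{i<d/2}\binom wi\binom{n-w}{i}$. The Gilbert-Varshamov (GV) bound provides constant weight codes of minimum distance $d$ and size at least
\begin{align}\label{eq:GV}
GV(n,d;w):=\frac{\binom nw}{Vol(n,d-1;w)}.
\end{align}
Bounds of this type for OOCs were given in \cite{CSW} and by Yang and Fuja \cite{YF}. For a range of $w$ and $d$ linear in $n$, Zhang, Shangguan, and Ge \cite{ZSG} obtained OOCs with $\Omega(n\cdot GV(n,d;w))$ translates. Such arguments make no arithmetic assumption on the length. However, for fixed $\lambda$ and $w=o(\sqrt n)$, the quantity \eqref{eq:GV} is smaller than $nJ(n,w,\lambda)$ by a factor of about $\binom{w}{\lambda+1}$ (see the proof of Proposition \ref{prop:GV}).

\paragraph{Algebraic constructions.} Finite fields and finite geometries give many asymptotically optimal families whose weight is a power of the length; see for example \cite{CSW,CK,MZKZ,AM,CY}. Their lengths have forms such as $q^k-1$, $(q^k-1)/(q-1)$, or $rp$ with $r\mid p-1$, and recursive constructions \cite{CG} multiply these by suitable factors. One can reach an arbitrary length $n$ by padding a code of length at most $n/2$ with zeros, but the result has size at most $2^{-\lambda}J(n,w,\lambda)$.

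\paragraph{Fixed weights.} For $\lambda=1$, Wilson \cite{Wilson} showed that equality holds in \eqref{eq:J} for all primes $n\equiv1\pmod{w(w-1)}$ that are large in terms of $w$. Exact results for general lengths are available for some small weights; see \cite{ZCF} for $w=4$. The closest predecessor of our work is a recent theorem of Chee \cite{Chee}, a group-invariant version of R\"odl's packing theorem \cite{Rodl}. It gives $\Phi(n,w,\lambda)=(1-o(1))J(n,w,\lambda)$ as $n\to\infty$ when $w$ and $\lambda$ are both fixed.

\medskip
Thus asymptotically optimal codes are known for arbitrary lengths with fixed weight, and for large weights with special lengths. One would like to know whether the special lengths are needed. For example, are there asymptotically optimal OOCs of weight $n^{c}$ for every large prime $n$? We show that there are, if $c>0$ is small enough in terms of $\lambda$.

\section{Main results}

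\subsection{Asymptotically optimal codes of every length}

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge3$ with the following property. For every integer $\lambda\ge1$ and real $\ee>0$ there is $n_0$ such that, for all integers $n\ge n_0$ and all integers $w$ with $\lambda<w\le n^{1/C^{\lambda}}$,
$$(1-\ee)J(n,w,\lambda)\le\Phi(n,w,\lambda)\le J(n,w,\lambda).$$
\end{thm}

The exponent $1/C^\lambda$ does not depend on $\ee$. Some polynomial restriction on $w$ is necessary. Indeed, $\sum_{\tau\neq0}|(B+\tau)\cap B|=w(w-1)$, so $\Phi(n,w,\lambda)=0$ when $w(w-1)>\lambda(n-1)$.

\subsection{Large weights}

Theorem \ref{thm:main} will be deduced from the following statement, which contains the main difficulty.

\begin{thm}\label{thm:large}
There is an absolute constant $C\ge3$ with the following property. For every integer $\lambda\ge1$ and real $\ee>0$ there is $w_0$ such that, whenever $w\ge w_0$ and $n\ge w^{C^\lambda}$,
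$$\Phi(n,w,\lambda)\ge(1-\ee)\frac{n^{\lambda}}{w^{\lambda+1}}.$$
\end{thm}

\subsection{Sketch of the proofs and comparison with related works}

From now on put $t=\lambda+1$. We need a family in which any $t$ points of a translate of a codeword determine both the codeword and the shift.

Suppose that we represent the elements of $\Z_n$ by integers, and require each codeword to reduce modulo $K$ into an algebraic OOC of a special length $K$. When $K\nmid n$, this gives information only about $t$-tuples that are not separated by the place where the circle $\Z_n$ has been cut open. We therefore use several moduli, called {\it levels}. Each level first multiplies the points by a small integer and then cuts the circle at a place of its own. By Dirichlet's theorem, some small multiplier moves a given $t$-tuple into a short arc, and this arc is separated by at most one of three well-spaced cuts. Every tuple can thus use some levels, although no level is usable by all tuples. The task is to coordinate the levels while losing almost nothing in size.

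The proof of Theorem \ref{thm:large} has four steps.
\begin{enumerate}
\item[Step 1.] Suppose that each level shows a color to each $t$-tuple. Assign to each approximate position of a tuple a set of acceptable color vectors, of nearly the largest possible density, so that the usable levels almost determine the shift.
\item[Step 2.] Realize acceptable color vectors through sums, to which each point of the tuple contributes one term.
\item[Step 3.] Turn these sums into determinants of labels attached to the points, and assemble codewords from the labels by the Chinese remainder theorem.
\item[Step 4.] Verify the correlation condition and count the codewords.
\end{enumerate}

Let us compare this with earlier methods. In \cite{ZSG} an OOC is an independent set in a locally sparse graph. One can also view it as a matching in a $\binom wt$-uniform hypergraph, which is effective for fixed $w$. For large $w$ a random-like set of unused differences is of no use. For instance, a random symmetric subset of $\Z_n$ of density $1/2$ contains, with high probability, the differences of no $(n,w,1)$ codeword with $w\ge3\log_2n$, since $n^{w-1}2^{-\binom w2}=o(1)$. We use a matching theorem in Step 2, but for a hypergraph whose uniformity depends only on $\lambda$ and $\ee$.

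Several ingredients come from elsewhere. Lemma \ref{lem:embed} is the polynomial construction of Moreno, Zhang, Kumar, and Zinoviev \cite{MZKZ}, and our use of polynomials to lengthen a code is close to recursive constructions such as \cite{CG}. The partition of $\{0,1\}^3$ in Lemma \ref{lem:three} is the one behind the three-party process without causal order studied by Baumeler and Wolf \cite{BW}. The random thresholds in Step 1 are a form of correlated sampling \cite{Hol}. Multiplying by a matrix so as to reveal only a determinant is in the spirit of the protocols of Feige, Kilian, and Naor \cite{FKN}. Table \ref{table} summarizes the bounds.

\begin{table}[h]
\renewcommand{\arraystretch}{1.6}
\caption{Sizes relative to the Johnson bound, for fixed $\lambda$}\label{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Lengths & Weights & Ratio to the Johnson bound\\\hline
The GV quantity \eqref{eq:GV} & all & $w=o(\sqrt n)$ & $(1+o(1))/\binom{w}{\lambda+1}$\\\hline
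Algebraic families \cite{CSW,CK,MZKZ,AM,CY} & special & special & $1-o(1)$\\\hline
Padded algebraic families & all & special & at most $2^{-\lambda}$\\\hline
Chee \cite{Chee} & all & fixed & $1-o(1)$\\\hline
Theorem \ref{thm:main} & all & all $\lambda<w\le n^{1/C^\lambda}$ & $1-o(1)$\\\hline
\end{tabular}
\end{table}

Section \ref{sec:appl} gives three applications, and Section \ref{sec:lem} contains the tools. Theorems \ref{thm:large} and \ref{thm:main} are proved in Sections \ref{sec:large} and \ref{sec:main}. Section \ref{sec:con} lists some open problems.

\section{Applications of the main results}\label{sec:appl}

In this section $\lambda$ is fixed, $\lambda<w\le n^{1/C^\lambda}$, and $o(1)\to0$ as $n\to\infty$, uniformly in $w$.

\subsection{Constant weight cyclic codes and the GV bound}

The paper \cite{ZSG} asks whether constant weight cyclic codes can beat the GV bound by a factor exponential in $n$. We do not treat that question, which concerns much larger weights. In our range, however, the best possible factor can be determined.

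\begin{prop}\label{prop:GV}
Let $d=2(w-\lambda)$. Among binary codes of length $n$, constant weight $w$ and minimum distance at least $d$, the largest cyclic code and the largest unrestricted code both have size
$$(1+o(1))\frac{\binom n{\lambda+1}}{\binom w{\lambda+1}}=(1+o(1))\binom{w}{\lambda+1}GV(n,d;w).$$
\end{prop}

\begin{proof}
Every such code has size at most $\binom nt/\binom wt$, and the translates of the OOC from Theorem \ref{thm:main} form a cyclic code of asymptotically this size. Since $w^2=o(n)$, each term of $Vol(n,d-1;w)$ is at most $w^2/(n-2w)=o(1)$ times the next. Hence
$$Vol(n,d-1;w)=(1+o(1))\binom wt\binom{n-w}{w-t}=(1+o(1))\binom wt\binom{n-t}{w-t}.$$
The identity $\binom nw\binom wt=\binom nt\binom{n-t}{w-t}$ now gives the second expression.
\end{proof}

\subsection{Two-dimensional optical orthogonal codes}

A {\it two-dimensional $(n_1\times n_2,w,\lambda)$-OOC} is a family of $w$-subsets of $[n_1]\times\Z_{n_2}$ that satisfies the correlation condition for shifts of the second coordinate; see \cite{OGKEB}.

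\begin{prop}
For every factorization $n=n_1n_2$, the largest two-dimensional $(n_1\times n_2,w,\lambda)$-OOC has size $(1-o(1))n_1J(n,w,\lambda)$.
\end{prop}

\begin{proof}
Counting $t$-subsets gives the upper bound $n_1J(n,w,\lambda)$. Identify $(i,y)\in[n_1]\times\Z_{n_2}$ with $i+n_1y\in\Z_n$. If $\mathcal B$ is an $(n,w,\lambda)$-OOC, then $\{B+i:B\in\mathcal B,\ i\in[n_1]\}$ is a two-dimensional OOC of size $n_1|\mathcal B|$. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Sidon sets}

A set $B\subseteq\Z_n$ is a {\it Sidon set} if the differences of its ordered pairs of distinct elements are all different.

\begin{prop}
For $2\le w\le n^{1/C}$, all but $o(n)$ elements of $\Z_n$ can be partitioned into sets, each of which is the set of nonzero differences of a Sidon set of size $w$.
\end{prop}

\begin{proof}
An $(n,w,1)$-OOC is a family of Sidon sets with no nonzero difference in common. By Theorem \ref{thm:main}, a largest one has $(1-o(1))(n-1)$ nonzero differences.
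\end{proof}

\section{Collection of some useful lemmas}\label{sec:lem}

\subsection{Concentration, matchings and packings}

\begin{lem}[McDiarmid's inequality \cite{McD}]\label{lem:mc}
Let $X$ be a function of at most $N$ independent random variables. Suppose that changing one of them changes $X$ by at most $b$. Then $\Pr[|X-\mathbb EX|\ge a]\le2\exp(-2a^2/(Nb^2))$ for all $a>0$.
\end{lem}

The {\it codegree} of two distinct vertices of a hypergraph is the number of edges that contain both.

\begin{lem}[Frankl and R\"odl, Pippenger; see \cite{FR,PS}]\label{lem:match}
For every $k\ge2$ and $\ee>0$ there are $\gamma>0$ and $D_0$ such that the following holds for $D\ge D_0$. If a $k$-uniform hypergraph has all degrees between $(1-\gamma)D$ and $(1+\gamma)D$, and all codegrees at most $\gamma D$, then it has a matching that covers all but an $\ee$-fraction of its vertices.
\end{lem}

\begin{lem}[R\"odl \cite{Rodl}]\label{lem:rodl}
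Fix $w\ge t\ge2$. As $W\to\infty$, a set of size $W$ has $(1-o(1))\binom Wt/\binom wt$ subsets of size $w$, any two of which share fewer than $t$ points.
\end{lem}

\subsection{Facts from number theory}

Let $\T=\mathbb R/\Z$. We write $\|x\|$ for the distance from $x$ to the nearest integer, and $\{x\}$ for the fractional part of $x$. The next lemma collects Dirichlet's approximation theorem, a consequence of the prime number theorem for arithmetic progressions, and Linnik's theorem. For the last two see \cite{IK}.

\begin{lem}\label{lem:nt}
\begin{itemize}
\item[{\rm(i)}] For $y_1,\ldots,y_k\in\T$ and a positive integer $N$, there is an integer $1\le h\le N^k$ with $\|hy_i\|\le1/N$ for all $i$.
\item[{\rm(ii)}] For fixed $t\ge1$ and $\gamma>0$, and all large $x$, the interval $[x,(1+\gamma)x]$ contains a prime congruent to $1$ modulo $t$.
\item[{\rm(iii)}] There is an absolute constant $C_0$ such that, for every $N\ge2$, each residue class modulo $N$ that is coprime to $N$ contains a prime at most $N^{C_0}$.
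\end{itemize}
\end{lem}

\subsection{Two algebraic constructions}

\begin{lem}[cf.\ \cite{MZKZ}]\label{lem:embed}
Let $r,p$ be primes with $r\mid p-1$, and let $Z$ be a set with $t\le|Z|\le r$. There is a family $\mathcal E$ of $(p-1)p^{t-2}/r$ injections $Z\to\Z_{rp}$ with the following property. Suppose that $E,E'\in\mathcal E$, that $z_1,\ldots,z_t\in Z$ are distinct, and that
$$E(z_i)+\sigma=E'(z_i')\qquad(1\le i\le t)$$
for some $z'_i\in Z$ and $\sigma\in\Z_{rp}$. Then $E=E'$, $\sigma=0$, and $z_i=z_i'$ for all $i$.
\end{lem}

\begin{proof}
Let $U$ be the subgroup of order $r$ in $\F_p^*$. Identify $\Z_{rp}$ with the group $U\times\F_p$, and $Z$ with a subset of $U$. Take the maps $z\mapsto(z,f(z))$, where $f=f_1X+\cdots+f_{t-1}X^{t-1}\in\F_p[X]$ and $f_1$ lies in a fixed set of coset representatives of $U$ in $\F_p^*$.

Let $f,f'$ define $E,E'$, and write $\sigma=(\alpha,\beta)$. The identity $f'(\alpha X)=f(X)+\beta$ holds at $t$ points, so it holds for the polynomials. The constant terms give $\beta=0$. The linear terms give $\alpha f_1'=f_1$, so $\alpha=1$. Hence $f=f'$ and $z_i=z'_i$.
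\end{proof}

For a prime $q$, let $G=\F_{q^2}^*/\F_q^*$. This is a cyclic group of order $q+1$, and we write it additively. Fix a representative $\hat y\in\F_{q^2}^*$ of each $y\in G$. For a basis $z_1,\ldots,z_t$ of $\F_{q^2}^t$, let $\chi(z_1,\ldots,z_t)\in G$ be the coset of its determinant. For $Y\in GL_t(\F_{q^2})$, $a\in\F_q$ and $y\in G$, put
$$z(Y,a,y)=\hat y\cdot Y(1,a,\ldots,a^{t-1})^{\mathsf T}.$$

\begin{lem}\label{lem:det}
Let $a_1,\ldots,a_t\in\F_q$ be distinct, let $z_i=z(Y,a_i,y_i)$, and let $\rho\in G$ be the coset of $\det Y$. Then $z_1,\ldots,z_t$ is a basis, and
$$\chi(z_1,\ldots,z_t)=\rho+y_1+\cdots+y_t.$$
Moreover, the triples $(a_i,y_i,z_i)$ determine $Y$.
\end{lem}

\begin{proof}
The vectors $(1,a_i,\ldots,a_i^{t-1})^{\mathsf T}$ form a basis, and its Vandermonde determinant lies in $\F_q^*$. All three assertions follow.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{sec:large}

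Fix $t=\lambda+1$ and $0<\ee<1/16$. We will construct an OOC of size at least $(1-O_t(\sqrt\ee))n^{t-1}/w^t$, which suffices because $\ee$ is arbitrary. Put
$$H=64^{t-1},\qquad A=\lceil18H/\ee\rceil,\qquad R=200HA,\qquad\delta=1/R,\qquad m=\lceil tR/\ee\rceil.$$
These choices give
\begin{align}\label{eq:const}
t/m\le\ee\delta,\qquad192H\delta\le1/A,\qquad16H^2\delta\le\ee.
\end{align}
The set of {\it levels} is $\Lambda=\{1,\ldots,H\}\times\{1,2,3\}$. Note that it does not depend on $\ee$. We identify $\Z_4$ with $\{0,1,2,3\}$.

Divide $\T$ into the {\it bins} $[u/m,(u+1)/m)$, $u\in[m]$. A {\it type} is a multiset $\vu=\{u_1,\ldots,u_t\}$ of elements of $[m]$. The type of $\vx=(x_1,\ldots,x_t)\in\T^t$ is the multiset of the bins of its coordinates. For $\tau\in\T$ we write $\vx+\tau=(x_1+\tau,\ldots,x_t+\tau)$.

For $1\le h\le H$, $b\in\Z_4$ and $x\in\T$, let $L_{h,b}(x)$ be the real number in $[b/4,b/4+1)$ that is congruent to $htx$ modulo $1$. Thus $L_{h,b}$ multiplies by $ht$ and cuts the circle at $b/4$. Call $\vx$ {\it intact at $(h,b)$} if any two of the numbers $L_{h,b}(x_i)$ differ by less than $1/2$. If $\vx$ is intact at $(h,b)$ and $\vx+\tau$ is intact at $(h,b')$, then
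\begin{align}\label{eq:intact}
L_{h,b'}(x_i+\tau)-L_{h,b}(x_i)\quad\text{does not depend on } i,
\end{align}
because these $t$ numbers are congruent modulo $1$ and any two of them differ by less than $1$.

Each codeword will have an {\it offset vector} $\vc=(c_1,\ldots,c_H)\in\Z_4^H$. At level $(h,k)$ it will use the function $L_{h,k+c_h}$.

\subsection{Acceptable color vectors}

The first lemma extracts a common value from three colors, even if each of two readers misses one of them.

\begin{lem}\label{lem:three}
Let $\Pi$ be a nonempty finite set and $\Omega=\{0,1\}\times\Pi$. There is a map $(o,\pi):\Omega^3\to\Z_4\times\Pi$ such that:
\begin{itemize}
\item[{\rm(i)}] all of its fibers have the same size;
\item[{\rm(ii)}] if $\omega,\omega'\in\Omega^3$ satisfy $\omega_k=\omega_k'$ for every $k\in\{1,2,3\}\setminus\{o(\omega),o(\omega')\}$, then $o(\omega)=o(\omega')$ and $\pi(\omega)=\pi(\omega')$.
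\end{itemize}
\end{lem}

\begin{proof}
Write $\omega_k=(b_k,\pi_k)$. Let $o(\omega)$ be $0,1,2$ or $3$ according as $b_1b_2b_3$ lies in
$$\{000,111\},\qquad\{001,101\},\qquad\{100,110\}\qquad\text{or}\qquad\{010,011\}.$$
Let $\pi(\omega)=\pi_2$ if $o(\omega)=1$, and $\pi(\omega)=\pi_1$ otherwise. Then (i) is clear.

If $o(\omega)=k\neq0$, then changing $\omega_k$ changes neither $o(\omega)$ nor $\pi(\omega)$. For (ii), obtain $\omega^*$ from $\omega$ by copying coordinate $o(\omega)$ from $\omega'$, with $\omega^*=\omega$ if $o(\omega)=0$. Then $\omega^*$ has the same image as $\omega$. It differs from $\omega'$ at most in coordinate $o(\omega')$, so it also has the same image as $\omega'$.
\end{proof}

The next lemma carries out Step 1. There are $4^HR$ ways to choose an offset vector together with an arc of length $\delta$ for $x_1+\cdots+x_t$. The lemma separates all of these choices, and gives each of them almost its full share of the color vectors.

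\begin{lem}\label{lem:accept}
There are a finite set $\Omega$, a real $\mu\ge(1-\ee)\delta4^{-H}$, and sets $S_{\vc}(\vu)\subseteq\Omega^\Lambda$ of density $\mu$, one for each offset vector $\vc$ and type $\vu$, with the following property. Let $\vx$ and $\vx+\tau$ have types $\vu$ and $\vu'$, and let $\omega\in S_{\vc}(\vu)$ and $\omega'\in S_{\vc'}(\vu')$. Suppose that
\begin{align}\label{eq:agree}
\omega_{h,k}=\omega'_{h,k}\quad\text{whenever $\vx$ is intact at $(h,k+c_h)$ and $\vx+\tau$ is intact at $(h,k+c_h')$.}
\end{align}
Then $\vc=\vc'$ and $\|t\tau\|\le(1+\ee)\delta$.
\end{lem}

\begin{proof}
{\it Races.} A {\it race} consists of a finite ordered set of options, a weight $\theta_e\in[0,1]$ for each option $e$, with at least one weight equal to $1$, and a threshold $\alpha_e\in[A]$ for each option. Its {\it winner} is the first $e$ with $\alpha_e<A\theta_e$. The winner exists and has positive weight. The race is {\it clear} if $|\alpha_e-A\theta_e|>1$ for all $e$. Changing each weight of a clear race by at most $1/A$ does not change the winner. A race with $N$ options and uniformly random thresholds is clear with probability at least $1-3N/A$.

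{\it Weights.} For $\vx\in\T^t$, $1\le h\le H$ and $e\in\Z_4$, put
$$\Delta_h(\vx)=\max_{i,i'}\|ht(x_i-x_{i'})\|,\qquad\Delta_{h,e}(\vx)=\max_i\|htx_i-e/4\|.$$
Let $\langle y\rangle=\min\{1,\max\{0,y\}\}$, let $*$ be a new symbol, and define
$$\theta_h=\langle3-64\Delta_h\rangle,\qquad\psi_{h,*}=\langle64\Delta_h-3\rangle,\qquad\psi_{h,e}=\langle13-64\Delta_{h,e}\rangle\quad(e\in\Z_4).$$
These functions are symmetric in $x_1,\ldots,x_t$. Both $\theta_h$ and $\psi_{h,*}$ are invariant under translation, and $\theta_h>0$ implies $\psi_{h,*}=0$.

Lemma \ref{lem:nt} (i), applied to the numbers $t(x_i-x_t)$ with $i<t$, gives an $h$ with $\Delta_h\le2/64$. Hence $\max_h\theta_h=1$. Also, for each $h$ one of the five weights $\psi_{h,e}$, $e\in\Z_4\cup\{*\}$, equals $1$. Indeed, $\psi_{h,*}=1$ if $\Delta_h\ge4/64$. Otherwise choose $e\in\Z_4$ with $\|htx_1-e/4\|\le8/64$; then $\Delta_{h,e}\le12/64$.

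{\it Definition of the sets.} Let $\Pi$ be the set of quadruples $(\alpha,\beta,\gamma,\xi)$ with
$$\alpha\in[A],\qquad\beta\in[R],\qquad\gamma=(\gamma_{h,e})\in[A]^{\{1,\ldots,H\}\times(\Z_4\cup\{*\})},\qquad\xi\in\Z_4^H,$$
and let $\Omega=\{0,1\}\times\Pi$. For $\omega\in\Omega^\Lambda$, let $(o_h,\pi_h)$ be the image of $(\omega_{h,1},\omega_{h,2},\omega_{h,3})$ under the map of Lemma \ref{lem:three}. Let $\alpha_h$ be the first component of $\pi_h$. For a type $\vu$ put $\bar\vx=(u_1/m,\ldots,u_t/m)$. We include $\omega$ in $S_{\vc}(\vu)$ if the following conditions hold.
\begin{itemize}
\item[(a)] The race with weights $\theta_h(\bar\vx)$ and thresholds $\alpha_h$, $1\le h\le H$, is clear. Let $h_0$ be its winner, and write $\pi_{h_0}=(\alpha_{h_0},\beta,\gamma,\xi)$.
\item[(b)] $\beta=\lfloor R\{\bar x_1+\cdots+\bar x_t\}\rfloor$.
\item[(c)] For each $h$, the race with weights $\psi_{h,e}(\bar\vx)$ and thresholds $\gamma_{h,e}$, $e=0,1,2,3,*$, is clear. Let $e_h$ be its winner.
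\item[(d)] For each $h$, we have $c_h=e_h-o_h$ if $e_h\in\Z_4$, and $c_h=\xi_h$ if $e_h=*$.
\end{itemize}

For uniformly random $\omega$, all the $o_h$ and $\pi_h$ are independent and uniform. Given $\alpha_1,\ldots,\alpha_H$, the variables $\beta,\gamma,\xi,o_1,\ldots,o_H$ are still independent and uniform. Thus (a) and (c) hold together with probability at least $1-18H/A\ge1-\ee$. Given the $\alpha_h$ and $\gamma$, conditions (b) and (d) hold together with probability exactly $\delta4^{-H}$. So every $S_{\vc}(\vu)$ has density at least $(1-\ee)\delta4^{-H}$. Delete elements to make all the densities equal to the smallest one.

{\it Verification.} Assume \eqref{eq:agree}, and use primes for the quantities associated with $\vx'=\vx+\tau$ and $\omega'$. Order the types so that $x_i$ lies in bin $u_i$ and $x_i'$ lies in bin $u_i'$. Then
\begin{align}\label{eq:round}
\|\bar x_i'-\bar x_i-\tau\|<1/m\qquad(1\le i\le t).
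\end{align}

\begin{claim}\label{claim}
If $e_h\neq*$ and $e_h'\neq*$, then $o_h=o_h'$ and $\pi_h=\pi_h'$.
\end{claim}

We first finish the proof assuming the claim. By \eqref{eq:const}, \eqref{eq:round} and translation invariance, $\Delta_h(\bar\vx)$ and $\Delta_h(\bar\vx')$ differ by at most $2Ht/m\le2H\delta$. So each of $\theta_h$ and $\psi_{h,*}$ changes by at most $1/A$ between $\bar\vx$ and $\bar\vx'$.

By symmetry we may assume that $h_0\le h_0'$. Put $h=h_0$. Since the race in (a) is clear,
$$0\le\alpha_h<A\theta_h(\bar\vx)-1\le A\theta_h(\bar\vx').$$
Thus $\theta_h$ is positive at both $\bar\vx$ and $\bar\vx'$, so $\psi_{h,*}$ vanishes at both, and $e_h,e_h'\neq*$. The claim gives $\pi_h=\pi_h'$. In particular $\alpha_h'=\alpha_h<A\theta_h(\bar\vx')$, so $h_0'=h_0$. It follows that $(\beta,\gamma,\xi)=(\beta',\gamma',\xi')$.

By (b), the coordinate sums of $\bar\vx$ and $\bar\vx'$ are at distance less than $\delta$ in $\T$. With \eqref{eq:round} this gives
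$$\|t\tau\|\le\delta+t/m\le(1+\ee)\delta.$$
Consequently $\|t(\bar x_i'-\bar x_i)\|\le3\delta$ for all $i$. For every $h$ and $e\in\Z_4$, the weight $\psi_{h,e}$ therefore changes by at most $192H\delta\le1/A$ between $\bar\vx$ and $\bar\vx'$. The races in (c) are clear and $\gamma=\gamma'$, so $e_h=e_h'$ for every $h$. If $e_h=*$, then $c_h=\xi_h=\xi_h'=c_h'$. Otherwise the claim gives $o_h=o_h'$, and $c_h=c_h'$ by (d). Hence $\vc=\vc'$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim}]
A winner has positive weight, so $\Delta_{h,e_h}(\bar\vx)<13/64$. As $Ht/m<1/64$, all the points $htx_i$ lie in the open arc of length $1/2$ centered at $e_h/4$. This arc contains no point $b/4$ with $b\neq e_h$. So $\vx$ is intact at $(h,b)$ for every $b\neq e_h$.

By (d), we have $k+c_h\neq e_h$ whenever $k\neq o_h$. Thus $\vx$ is intact at $(h,k+c_h)$ for $k\neq o_h$. In the same way, $\vx'$ is intact at $(h,k+c'_h)$ for $k\neq o'_h$. By \eqref{eq:agree}, $\omega_{h,k}=\omega'_{h,k}$ for all $k\notin\{o_h,o_h'\}$, and Lemma \ref{lem:three} (ii) applies.
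\end{proof}

\subsection{Realizing the colors by sums}

Let $G$ be a finite cyclic group. A {\it signal} is a function $s$ from types to $G^\Lambda$ of the form
\begin{align}\label{eq:signal}
s(\vu)=\rho+y(u_1)+\cdots+y(u_t),\qquad\text{where }\rho,y(0),\ldots,y(m-1)\in G^\Lambda.
\end{align}
Given maps $\phi_j:G\to\Omega$ for $j\in\Lambda$, let $\phi:G^\Lambda\to\Omega^\Lambda$ apply them coordinatewise.

\begin{lem}\label{lem:signal}
There are maps $\phi_j:G\to\Omega$, $j\in\Lambda$, and for each offset vector $\vc$ a set $\mathcal S_{\vc}$ of at least $(1-o(1))\mu|G|^{|\Lambda|}$ signals, where $o(1)\to0$ as $|G|\to\infty$, such that for every type $\vu$:
\begin{itemize}
\item[{\rm(i)}] $\phi(s(\vu))\in S_{\vc}(\vu)$ for all $s\in\mathcal S_{\vc}$;
\item[{\rm(ii)}] the values $s(\vu)$, $s\in\mathcal S_{\vc}$, are distinct.
\end{itemize}
\end{lem}

\begin{proof}
Let $T$ be the number of types, which is a constant. The signals form a group, and choosing $\rho$ and the $y(u)$ uniformly and independently gives a uniformly random signal $s$. For each type $\vu$, the value $s(\vu)$ is uniform and independent of $(y(u))_{u\in[m]}$. In particular, the number $N$ of signals with $s(\vu)=v$ is the same for all $\vu$ and all $v\in G^\Lambda$.

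For distinct types $\vu',\vu''$, the difference $s(\vu')-s(\vu'')$ is an integer combination of the $y(u)$. Its coefficients have absolute value at most $t$ and are not all zero. Since $G$ is cyclic, for all $\vu$, $v$, $j\in\Lambda$ and $a\in G$ we obtain
\begin{align}\label{eq:spread}
\Pr[s(\vu')_j-s(\vu'')_j=a\mid s(\vu)=v]\le t/|G|.
\end{align}

Choose all the values $\phi_j(a)\in\Omega$ uniformly and independently. Fix $\vc,\vu,v$. Among the $N$ signals with $s(\vu)=v$, let $X$ be the fraction that satisfy $\phi(s(\vu'))\in S_{\vc}(\vu')$ for all $\vu'\neq\vu$. Condition on the values $\phi_j(v_j)$, $j\in\Lambda$.

By \eqref{eq:spread}, all but an $O(1/|G|)$-fraction of these $N$ signals take $T$ distinct values in each coordinate $j$. For such a signal, the $T-1$ vectors $\phi(s(\vu'))$ with $\vu'\neq\vu$ are independent and uniform. Hence $\mathbb EX=\mu^{T-1}+O(1/|G|)$. Again by \eqref{eq:spread}, changing one value $\phi_j(a)$ with $a\neq v_j$ changes $X$ by at most $Tt/|G|$. Lemma \ref{lem:mc} gives
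$$\Pr\big[|X-\mathbb EX|\ge|G|^{-1/4}\big]\le2\exp\left(-\frac{2|G|^{1/2}}{|\Lambda|T^2t^2}\right).$$
There are only $O(|G|^{|\Lambda|})$ triples $(\vc,\vu,v)$. So with probability $1-o(1)$ we have $X=(1+o(1))\mu^{T-1}$ for all of them. By Lemma \ref{lem:mc} once more, with probability $1-o(1)$ every fiber of every $\phi_j$ has size $(1+o(1))|G|/|\Omega|$. Fix $\phi$ with both properties.

For each $\vc$, form a $T$-uniform hypergraph whose vertices are the pairs $(\vu,v)$ with $\phi(v)\in S_{\vc}(\vu)$. Its edges are the sets $\{(\vu,s(\vu)):\vu\text{ a type}\}$, where $s$ is a signal for which all these pairs are vertices. There are $(1+o(1))T\mu|G|^{|\Lambda|}$ vertices, and each has degree $(1+o(1))\mu^{T-1}N$. By \eqref{eq:spread}, the codegrees are at most $Nt/|G|$, and $N\ge|G|/t$. Lemma \ref{lem:match} gives a matching with $(1-o(1))\mu|G|^{|\Lambda|}$ edges. Let $\mathcal S_{\vc}$ consist of the corresponding signals.
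\end{proof}

\subsection{The construction}

In the rest of this section $o(1)\to0$ as $w\to\infty$, with $t$ and $\ee$ fixed, uniformly in $n\ge w^{C^\lambda}$.

\paragraph{Moduli.} Put $W=\lceil w/(1-\sqrt\ee)\rceil$. By Lemma \ref{lem:nt} (ii), there is a prime $q\equiv1\pmod t$ with $W<q\le2W$. We add one more level, named $0$, and put $\Lambda_0=\Lambda\cup\{0\}$. The sets of {\it labels} are
$$Z_0=\{1,\ldots,W\}\times\F_q,\qquad Z_j=\F_{q^2}^t\quad(j\in\Lambda).$$
Choose distinct odd primes $r_j$, $j\in\Lambda_0$, with $|Z_j|\le r_j\le(1+o(1))|Z_j|$, and let $r$ be their product. By Lemma \ref{lem:nt} (iii), there are primes $p_j\le r^{C_0}$ with $p_j\equiv1\pmod{r_j}$ and $p_j\equiv-1\pmod{r_{j'}}$ for $j'\neq j$. The primes $r_j,p_j$ are then all distinct, and they exceed $Ht$ when $w$ is large. Put
$$K_j=r_jp_j,\qquad K=\prod_{j\in\Lambda_0}K_j.$$

For large $w$ we have $r\le w^{3t|\Lambda_0|}$, and $K\le r^{1+C_0|\Lambda_0|}$. Since $|\Lambda_0|\le4\cdot64^\lambda$ and $t\le2^\lambda$, there is an absolute constant $C\ge3$ for which $Kw^2\le w^{C^\lambda}$. This is the constant of the theorem, so $n/K\ge w^2$.

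Let $\mathcal E_j$ be the family of injections $Z_j\to\Z_{K_j}$ from Lemma \ref{lem:embed}. Then
\begin{align}\label{eq:E}
|\mathcal E_j|=(1-o(1))\frac{K_j^{t-1}}{|Z_j|^t}.
\end{align}

\paragraph{Cells.} Choose a prime $P\le n/K$ with $P=(1-o(1))n/K$. In particular $P>W$. We identify $\Z_n$ with $[n]$ and $\F_P$ with $[P]$. For $v\in[P]$, the {\it cell} $v$ is the set $\{Kv,\ldots,Kv+K-1\}\subseteq[n]$. Call it {\it good} if the real interval $[Kv/n,K(v+1)/n)$ lies in a single bin and all of its points $x$ satisfy
\begin{align}\label{eq:safe}
\|htx-b/4\|>2H\delta\qquad\text{for all } 1\le h\le H \text{ and } b\in\Z_4.
\end{align}
The points of $\T$ that violate \eqref{eq:safe} form a bounded number of arcs, of total length at most $16H^2\delta\le\ee$. Hence at most $\ee n/K+O(1)\le2\ee P$ cells are not good.

For $x\in[n]$ put
$$\ell_{h,b}(x)=nL_{h,b}(x/n),\qquad\eta(x)=\lfloor tx/n\rfloor\in[t].$$
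Then $\ell_{h,b}(x)$ is an integer congruent to $htx$ modulo $n$, and $\ell_{1,0}(x)=tx-\eta(x)n$. On a good cell, the functions $\ell_{h,b}(x)-htx$ and $\eta(x)$ are constant, and so is the bin of $x/n$.

\paragraph{Two sets of polynomials.} Put $Q=\lfloor(1+\ee)\delta n/(tK)\rfloor+1$ and $\Gamma=\{0,Q,\ldots,(\lfloor P/Q\rfloor-1)Q\}\subseteq\F_P$. Distinct elements of $\Gamma$ are at cyclic distance at least $Q$. Since $\delta\le\ee$, we have $|\Gamma|\ge(1-2\ee)t/\delta$ for large $w$.

Choose $f\in\F_P[X]$ uniformly among the polynomials of degree less than $t$ with $f(0)\in\Gamma$. Each of $f(1),\ldots,f(W)$ is uniform in $\F_P$. By Markov's inequality, with probability at least $1-2\sqrt\ee$ the cell $f(a)$ is good for at least $(1-\sqrt\ee)W\ge w$ values $a\in\{1,\ldots,W\}$. Let $\mathcal F$ be the set of these polynomials. For each $f\in\mathcal F$, fix a set $I(f)$ of exactly $w$ such values of $a$. We have
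\begin{align}\label{eq:F}
|\mathcal F|\ge(1-2\sqrt\ee)(1-2\ee)P^{t-1}t/\delta.
\end{align}

Let $\zeta\in\F_q^*$ have order $t$. Multiplication by powers of $\zeta$ splits the nonzero polynomials of degree less than $t$ over $\F_q$ into orbits of size $t$. Let $\mathcal G$ contain one polynomial from each orbit, so that $|\mathcal G|=(q^t-1)/t$.

\paragraph{Codewords.} Apply Lemma \ref{lem:signal} with $G=\F_{q^2}^*/\F_q^*$, and fix one representation \eqref{eq:signal} of each signal. A {\it recipe} consists of:
\begin{itemize}
\item an offset vector $\vc$ and a signal $s\in\mathcal S_{\vc}$, with its representation $(\rho,y)$;
\item for each $j\in\Lambda$, a matrix $Y_j\in GL_t(\F_{q^2})$ whose determinant lies in the coset $\rho_j$;
\item polynomials $f\in\mathcal F$ and $g\in\mathcal G$;
\item for each $j\in\Lambda_0$, an injection $E_j\in\mathcal E_j$.
\end{itemize}

Given a recipe and $a\in I(f)$, let $u_a$ be the bin of the good cell $f(a)$, and let $\eta_a$ be the value of $\eta$ on this cell. Define the labels
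$$z_{0,a}=\big(a,\zeta^{\eta_a}g(a)\big),\qquad z_{j,a}=z\big(Y_j,a,y(u_a)_j\big)\quad(j\in\Lambda).$$
Put $\ell_0^{\vc}=\ell_{1,0}$, and $\ell_j^{\vc}=\ell_{h,k+c_h}$ for $j=(h,k)$. Let $x_a$ be the element of the cell $f(a)$ that satisfies
\begin{align}\label{eq:crt}
\ell_j^{\vc}(x_a)\equiv E_j(z_{j,a})\pmod{K_j}\qquad\text{for all } j\in\Lambda_0.
\end{align}
On a good cell, each $\ell^{\vc}_j$ is an affine function whose slope is a positive integer at most $Ht$, hence coprime to $K_j$. The cell consists of $K$ consecutive integers. So $x_a$ exists and is unique by the Chinese remainder theorem.

The codeword of the recipe is $B=\{x_a:a\in I(f)\}$. It has $w$ elements, because the labels $z_{0,a}$ are distinct and $E_0$ is injective.

\subsection{Correlation and size}

\begin{lem}\label{lem:corr}
Let $B,B'$ be the codewords of two recipes, and suppose that $|(B+\tau)\cap B'|\ge t$ for some $\tau\in[n]$. Then $\tau=0$ and the two recipes are equal.
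\end{lem}

\begin{proof}
Use primes for the second recipe. There are distinct $a_1,\ldots,a_t\in I(f)$ and distinct $a'_1,\ldots,a'_t\in I(f')$ with $x_{a_i}+\tau\equiv x'_{a'_i}\pmod n$. We shorten the subscripts $a_i$ and $a_i'$ to $i$. Let $\vx=(x_1/n,\ldots,x_t/n)$, and let $\vu,\vu'$ be the types of $\vx$ and $\vx+\tau/n$.

Call a level $j\in\Lambda_0$ {\it stable} if $\sigma_j=\ell_j^{\vc'}(x_i')-\ell_j^{\vc}(x_i)$ does not depend on $i$. The labels $z_{j,1},\ldots,z_{j,t}$ are distinct. So \eqref{eq:crt} and Lemma \ref{lem:embed} show that every stable level satisfies
\begin{align}\label{eq:stable}
K_j\mid\sigma_j,\qquad E_j=E_j',\qquad z_{j,i}=z'_{j,i}\quad(1\le i\le t).
\end{align}
For a stable level $j\in\Lambda$, Lemma \ref{lem:det} then gives
\begin{align}\label{eq:color}
s(\vu)_j=\chi(z_{j,1},\ldots,z_{j,t})=s'(\vu')_j.
\end{align}

{\it All levels are stable.} Put $\omega=\phi(s(\vu))$ and $\omega'=\phi(s'(\vu'))$. By Lemma \ref{lem:signal} (i), these lie in $S_{\vc}(\vu)$ and $S_{\vc'}(\vu')$. By \eqref{eq:intact}, a level at which both tuples are intact is stable. Hence \eqref{eq:color} implies \eqref{eq:agree} for the shift $\tau/n$. Lemma \ref{lem:accept} gives $\vc=\vc'$, and
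$$t\tau=\kappa n+\sigma\qquad\text{for integers }\kappa,\sigma\text{ with }|\sigma|\le(1+\ee)\delta n.$$
By \eqref{eq:safe}, $\ell_{h,b}(x_i)$ is at distance more than $2H\delta n\ge h|\sigma|$ from both ends of the interval $[bn/4,bn/4+n)$. Therefore
\begin{align}\label{eq:shift}
\ell_{h,b}(x_i')=\ell_{h,b}(x_i)+h\sigma\qquad\text{for all } h,b,i.
\end{align}
So every level is stable, and \eqref{eq:stable} holds for all $j\in\Lambda_0$. Each $h\le H$ is coprime to $K$, so it follows that $K\mid\sigma$.

{\it The shift is zero.} For $(h,b)=(1,0)$, equation \eqref{eq:shift} reads
\begin{align}\label{eq:eta}
t(x_i'-x_i)=(\eta_i'-\eta_i)n+\sigma.
\end{align}
The left side is congruent to $t\tau$ modulo $tn$. Thus $\eta_i'-\eta_i\equiv\kappa\pmod t$ for all $i$. Equality of the labels at level $0$ now gives $a_i=a_i'$ and $g(a_i)=\zeta^\kappa g'(a_i)$. These are $t$ distinct points, so $g=\zeta^\kappa g'$. By the choice of $\mathcal G$, we get $g=g'$ and $t\mid\kappa$.

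As $\eta_i,\eta'_i\in[t]$, it follows that $\eta_i=\eta_i'$. By \eqref{eq:eta}, $x_i'-x_i=\sigma/t$ for all $i$. Since $K\mid\sigma$ and $\gcd(K,t)=1$, this integer equals $K\nu$ for an integer $\nu$, and $|\nu|<Q$. Comparing the cells of $x_i$ and $x'_i$ gives $f'(a_i)=f(a_i)+\nu$ for all $i$. Hence $f'=f+\nu$ in $\F_P[X]$. Both $f(0)$ and $f'(0)$ lie in $\Gamma$, and $|\nu|<Q\le P$, so $\nu=0$. Thus $f=f'$ and $x_i=x_i'$, which means that $\tau=0$.

{\it The recipes are equal.} Only the signals and the matrices remain. We now have $\vu=\vu'$, and \eqref{eq:color} holds for all $j\in\Lambda$. So $s(\vu)=s'(\vu)$, and $s=s'$ by Lemma \ref{lem:signal} (ii). Finally, \eqref{eq:stable} and the last assertion of Lemma \ref{lem:det} give $Y_j=Y_j'$ for all $j\in\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Lemma \ref{lem:corr}, different recipes have different codewords, and these codewords form an $(n,w,\lambda)$-OOC. We count the recipes.

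By Lemmas \ref{lem:accept} and \ref{lem:signal}, there are at least $(1-o(1))(1-\ee)\delta|G|^{|\Lambda|}$ choices of $(\vc,s)$. Each $Y_j$ can then be chosen in $|GL_t(\F_{q^2})|/|G|=(1-o(1))|Z_j|^t/|G|$ ways. Together with \eqref{eq:E} and \eqref{eq:F}, this gives for large $w$
\begin{align*}
\Phi(n,w,\lambda)&\ge(1-O(\sqrt\ee))\cdot\delta|G|^{|\Lambda|}\cdot\prod_{j\in\Lambda}\frac{|Z_j|^t}{|G|}\cdot\frac{P^{t-1}t}{\delta}\cdot\frac{q^t}{t}\cdot\prod_{j\in\Lambda_0}\frac{K_j^{t-1}}{|Z_j|^t}\\
&=(1-O(\sqrt\ee))\frac{(PK)^{t-1}q^t}{|Z_0|^t}=(1-O(\sqrt\ee))\frac{(PK)^{t-1}}{W^t}.
\end{align*}
Since $PK=(1-o(1))n$ and $W=(1+o(1))w/(1-\sqrt\ee)$, the last expression is $(1-O_t(\sqrt\ee))n^{t-1}/w^t$. The constant $C$ does not depend on $\ee$, so the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

It remains to pass from large weights to all weights. We do this by subdividing the codewords of a code of larger weight.

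\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is \eqref{eq:J}. Fix $0<\ee<1$, and take $C$ and $w_0$ from Theorem \ref{thm:large}. Choose $w_1\ge\max\{w_0,t\}$ with $(1-\lambda/w_1)^{\lambda+1}\ge1-\ee$. Since $J(n,w,\lambda)\le n^\lambda/(w-\lambda)^{\lambda+1}$, we have
\begin{align}\label{eq:big}
\Phi(n,w,\lambda)\ge(1-\ee)^2J(n,w,\lambda)\qquad\text{for } w_1\le w\le n^{1/C^\lambda}.
\end{align}

By Lemma \ref{lem:rodl}, there is a constant $w_2\ge w_1$ with the following property. For every $w$ with $t\le w<w_1$, a set of size $w_2$ has at least $(1-\ee)\binom{w_2}t/\binom wt$ subsets of size $w$, any two of which share fewer than $t$ points.

Let $n\ge n_0:=w_2^{C^\lambda}$ and $t\le w<w_1$. Take a largest $(n,w_2,\lambda)$-OOC, and replace each codeword by such a family of its subsets. Two subsets of the same codeword, with shift zero, satisfy the correlation condition by the choice of the family. In every other case the condition is inherited from the original code. By \eqref{eq:big},
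$$\Phi(n,w,\lambda)\ge(1-\ee)^3J(n,w_2,\lambda)\frac{\binom{w_2}t}{\binom wt}=(1-\ee)^3J(n,w,\lambda).$$
Replacing $\ee$ by $\ee/3$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

For fixed correlation and weights up to a power of the length, we have shown that the largest OOC has size asymptotic to the Johnson bound, whatever the arithmetic of the length. Our exponent is small, and we have made no attempt to optimize it. We close with two problems.

\begin{qu}
Is $\Phi(n,w,1)=(1-o(1))J(n,w,1)$ for all $n$ and all $2\le w=o(\sqrt n)$? For $w$ close to $\sqrt n$ the problem becomes that of finding a single dense Sidon set in $\Z_n$, where the arithmetic of $n$ may well matter; see \cite{EM}.
\end{qu}

\begin{qu}
Can the exponent in Theorem \ref{thm:main} be taken independent of $\lambda$? More generally, when $\lambda$ and $w$ grow with $n$, and in particular in the linear range of \cite{ZSG}, how much smaller than the largest constant weight code can the largest cyclic one be?
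\end{qu}

\end{document}
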